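# Consistency problem for one-variable patterns is PSPACE-complete for nested powers

Claude

*Autonomous unpublished manuscript*

## Abstract

The consistency problem for nonerasing one-variable patterns is in P when the examples are written out in full. We determine its complexity when the examples may contain powers with exponents in binary. Over any alphabet of at least two letters, it is NP-complete if powers are not nested. It is PSPACE-complete if they are nested to depth two or more, or if the examples are given by straight-line programs. Both lower bounds hold for two positive examples and the single negative example $aaab$.

## 1 Introduction

A pattern is a template made of constant letters and variables. It generates the strings that arise when each variable is replaced, at all its occurrences, by one nonempty string. In the *consistency problem* we receive positive and negative examples and ask whether some pattern generates all of the former and none of the latter. This paper concerns patterns with a single variable.

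Angluin [2] introduced patterns and showed how to find a longest one-variable pattern common to a set of strings in polynomial time. Ko, Marron and Tzeng [6] proved that consistency is NP-hard when the number of variables is unrestricted. Kearns and Pitt [5] learned patterns with a fixed number of variables by means of unions of patterns, assuming a product distribution on the substitutions. Our starting point is Sakamoto's theorem [14] that consistency for one-variable patterns is in P. He also studied examples with unsettled symbols [15].

The analysis in [14] concentrates on the repetitive parts of the examples, which it describes as products of strings $(\alpha\beta)^n\alpha$. An exponent $n$ takes only about $\log n$ digits to write. It is therefore natural to ask whether the theorem can be improved to time polynomial in the size of such descriptions. Testing a proposed pattern is no obstacle, since it takes polynomial time even when the pattern and the examples are compressed.

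Problems on compressed strings form a separate line of research, surveyed by Lohrey [9]. Lohrey and Weiß [11] studied products of powers under the name of power words. Lifshits and Lohrey [8] studied whether one grammar-compressed string is a subsequence of another, and Lohrey [10] recently proved this problem PSPACE-complete. That theorem is the closest earlier result to ours, and our PSPACE lower bound also rests on a greedy embedding of one string into another. Its statement does not suffice here, however. It does not bound the nesting of powers, and a subsequence may skip any substring, whereas our patterns can skip only copies of one fixed string. We give a direct construction.

We show that the improvement is impossible unless P = NP, and we find the exact complexity for every positive depth of nesting. Over an alphabet of at least two letters, the picture is as follows.

| Form of the examples | Consistency problem |
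|---|---|
| written out in full (depth 0) | in P [14] |
| products of powers (depth 1) | NP-complete |
| depth 2 or more, or straight-line programs | PSPACE-complete |

The lower bounds use two positive examples and one negative example. With fewer of either kind the problem is trivial. Over one letter all the compressed forms reduce to depth 1, so the second letter is needed for PSPACE-hardness unless NP = PSPACE.

The jump from depth 1 to depth 2 has an unconditional counterpart. At depth 1, if a consistent pattern exists, then one exists that is a product of powers of polynomial size. At depth 2, every consistent pattern may need a grammar of exponential size.

Several ideas come from elsewhere. The NP upper bound uses the theorem of Nowotka and Saarela [12] on one-variable word equations. The coding of assignments by residues is due to Stockmeyer and Meyer [16]. Göller and Lohrey [4] let a counter read its binary digits from its residues, as we do in Lemma 9. Lemma 8 is in the spirit of the reductions from formula evaluation to grid graph reachability of Allender et al. [1].

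## 2 Preliminaries

Let $\Sigma$ be a finite alphabet and let $x\notin\Sigma$. A *pattern* is a string $\pi\in(\Sigma\cup\{x\})^+$. We write $\sharp(\pi,x)$ for the number of occurrences of $x$ in $\pi$, and $\pi[x/u]$ for the result of replacing each of them by $u$. Put $L(\pi)=\{\pi[x/u]\mid u\in\Sigma^+\}$. As in [14], the empty substitution is not allowed.

The cardinality of a set $S$ is $\|S\|$, and $q^\omega$ is the infinite repetition of $q$. Every nonempty string is a power of a unique primitive string, its *root*.

A *sample* consists of disjoint finite sets $S_1,S_0\subseteq\Sigma^+$ of positive and negative examples. A pattern $\pi$ is *consistent* with it if $S_1\subseteq L(\pi)$ and $S_0\cap L(\pi)=\emptyset$.

An *expression of depth 0* is a string written out. An *expression of depth $d+1$* is a product $E_1^{e_1}\cdots E_s^{e_s}$, where the $E_h$ have depth $d$ and the exponents are in binary. Empty factors are dropped, and exponents equal to 1 need not be written. The *size* of an expression is the number of symbols in it, digits included.

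A *straight-line program* (SLP) is an acyclic grammar with one rule for each nonterminal, of the form $X\to YZ$ or $X\to\sigma$ for a symbol $\sigma$. It generates a single string. Repeated squaring converts expressions to SLPs in polynomial time. From an SLP one can compute the length, the letter at a given position, and an SLP for a given substring in polynomial time [9]. Equality of the strings of two SLPs is also decidable in polynomial time [13].

**Definition 1** $\mathrm{Con}_d$ is the problem of deciding whether a sample, given by expressions of depth $d$, has a consistent pattern. $\mathrm{Con}_{\mathrm{SLP}}$ is the same problem for a sample given by SLPs.

If $S_0=\emptyset$, then $x$ is consistent. If $S_1=\{w\}$, then $w$ is consistent. If $S_1=\emptyset$, a sufficiently high power of a letter is consistent. We therefore assume $\|S_1\|\ge2$. Then every consistent pattern contains $x$ and is no longer than any positive example.

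Following Angluin, we say that $\pi$ has the *triple* $(i,j,k)$ if it has $i$ constants and $j\ge1$ occurrences of $x$, the first at position $k$. A string $w$ *fits* the triple if $(|w|-i)/j$ is a positive integer. In that case let $u_w$ be the substring of $w$ of this length that starts at position $k$. For a pattern $\pi$ with this triple,

$$w\in L(\pi)\iff w\text{ fits the triple and }\pi[x/u_w]=w.\tag{1}$$

Hence $w\in L(\pi)$ is decidable in polynomial time from SLPs for $\pi$ and $w$.

We use the following known result. The bound three is due to Nowotka and Saarela [12, Theorem 25]. The form of the infinite sets is due to Laine and Plandowski [7]; see [12, Theorem 6].

**Proposition 1** Let $\pi\ne\pi'$ be patterns. The set of all $u\in\Sigma^*$ with $\pi[x/u]=\pi'[x/u]$ either has at most three elements or equals $(pq)^*p$ for strings $p,q$ such that $pq$ is primitive.

## 3 Upper bounds for consistency problem

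Two patterns *agree* on a set $U$ if they give the same string under every substitution $u\in U$.

**Lemma 1** Every finite $U\subseteq\Sigma^+$ has a subset $U_0$ of at most five strings such that any two patterns that agree on $U_0$ agree on $U$.

PROOF. We may assume $\|U\|>5$. Let $U_1$ consist of four members of $U$. If no two distinct patterns agree on $U_1$, take $U_0=U_1$.

Otherwise consider any two distinct patterns that agree on $U_1$. By Proposition 1, the nonempty substitutions on which they agree form a set $F=(pq)^*p\setminus\{\varepsilon\}$ with $pq$ primitive. Take $u,u'\in U_1$ with $|u|<|u'|$. Then $pq$ is the root of the prefix of $u'$ of length $|u'|-|u|$. Also, $F$ consists of the nonempty prefixes of $(pq)^\omega$ whose length is congruent to $|u|$ modulo $|pq|$. So $F$ depends only on $U_1$, and not on the two patterns.

If $U\subseteq F$, take $U_0=U_1$. If not, add one member of $U\setminus F$ to $U_1$. Only identical patterns agree on the resulting set. □

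**Remark** We use none of the lemmas of [14], and the theorem of [14] can itself be recovered from Lemma 1. Fix a triple. For a pattern $\rho$, let $A(\rho)$ be the set of fitting examples $w$ that have $\rho[x/u_w]$ as a prefix. By Lemma 1, choose at most five members of $A(\rho)$ such that agreement on their substitutions $u_w$ implies agreement on those of all members.

If $\rho$ and $\rho'$ have the same numbers of constants and of variables, and the same chosen members, then they agree on these members' substitutions. Hence $A(\rho)=A(\rho')$. So only polynomially many sets $A(\rho)$ occur. Extending $\rho$ symbol by symbol, dynamic programming finds them all and decides whether some pattern with the triple has $A(\pi)=S_1$. At depth 0 there are only polynomially many triples to try.

**Lemma 2** Let $\rho$ be a pattern and let $U\subseteq\Sigma^+$ be finite and nonempty. Suppose that for each $u\in U$ the string $\rho[x/u]$ is a prefix of $q_u^\omega$, where $1\le|q_u|\le n$. Then some pattern $\rho'$ agrees with $\rho$ on $U$, has the same numbers of constants and of variables, and has an expression of depth 1 and of size polynomial in $n$ and $\log|\rho|$.

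PROOF. Take $U_0$ from Lemma 1. Define an automaton whose states are the tuples $(r_u)_{u\in U_0}$, where $r_u$ is a residue modulo $|q_u|$. It has $N\le n^5$ states. A symbol $\sigma\in\Sigma\cup\{x\}$ can be read in state $(r_u)$ if, for every $u\in U_0$, the string $\sigma[x/u]$ occurs in $q_u^\omega$ at offset $r_u$. Reading it adds $|\sigma[x/u]|$ to each $r_u$.

The pattern $\rho$ labels a walk from the zero state. Suppose that $\rho'$ labels another walk from that state and has the same numbers of constants and of variables. For $u\in U_0$, the strings $\rho[x/u]$ and $\rho'[x/u]$ are then prefixes of $q_u^\omega$ of equal length. So $\rho'$ agrees with $\rho$ on $U_0$, and hence on $U$.

To obtain $\rho'$, split the walk of $\rho$ at the first visit to each state. Within each of the at most $N$ segments, remove simple cycles until no state is repeated. What remains is a walk of length at most $N^2$ that visits the same states as before.

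Classify the removed cycles by their numbers of constants and of variables. There are at most $(N+1)^2$ classes. For a class of $e$ cycles, choose one member and insert its $e$-th power at a visit to its initial state. The label of the resulting walk is the required $\rho'$. □

**Lemma 3** If a sample of depth 1 and size $n$ has a consistent pattern, then it has one with an expression of depth 1 and of size polynomial in $n$. Consequently $\mathrm{Con}_1$ is in NP.

PROOF. Let $\pi$ be consistent. For each example $w$ that fits its triple, let $\pi_w$ be the longest prefix of $\pi$ such that $\pi_w[x/u_w]$ is a prefix of $w$. By (1), $\pi_w=\pi$ exactly when $w$ is positive. Mark the following $O(n)$ symbols of $\pi$:

1. the first $x$;
2. the symbol after $\pi_w$, for each fitting negative example $w$;
3. for each fitting example $w=q_1^{e_1}\cdots q_s^{e_s}$, every symbol of $\pi_w$ whose image in $w$ contains the last letter of one of the powers $q_h^{e_h}$.

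Let $\rho$ be a maximal stretch of unmarked symbols. For each fitting $w$, it lies either inside $\pi_w$ or entirely after it. In the first case its image lies inside one power $q_h^{e_h}$, so the image is a prefix of $q^\omega$ for a cyclic shift $q$ of $q_h$. Apply Lemma 2 with

$$U=\{u_w\mid \rho\text{ lies inside }\pi_w\},$$

and replace $\rho$ by $\rho'$. Do this for every stretch.

The new pattern has the same triple. For each fitting $w$, the part that replaces $\pi_w$ has the same image under $u_w$ as $\pi_w$ had. If $w$ is negative, that part is followed by the same marked symbol as before, which still causes a mismatch. By (1), the new pattern is consistent.

Since $\log|\pi|=O(n)$, its expression has polynomial size. It can be guessed and then tested in polynomial time. □

**Lemma 4** $\mathrm{Con}_{\mathrm{SLP}}$ is in PSPACE.

PROOF. Guess a triple in binary and reject if some positive example does not fit it. Then guess a pattern with this triple one symbol at a time, without storing it. For each fitting example $w$, keep the current position in $w$ and one bit recording whether a mismatch has occurred. An occurrence of $x$ is checked by comparing $u_w$ letter by letter with the substring at the current position. At the end, apply (1). This takes polynomial space, and Savitch's theorem removes the nondeterminism. □

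## 4 Intractability of consistency problem

Let $a,b$ be distinct letters of $\Sigma$. We first translate a relation between strings over $\{0,1,2\}$ into consistency.

To *lower* a position is to replace its symbol $t$ by $t-1$ if $t\ge1$, and to *erase* it if $t=0$. We write $\beta\to\alpha$ if $\alpha$ results from $\beta$ by lowering some set of positions, once each. We write $\beta\Rightarrow\alpha$ if this can be done without erasing two adjacent positions.

Put $\langle t\rangle=a^{t+2}b(ab)^t$, so that

$$\langle0\rangle=aab,\qquad\langle1\rangle=aaabab,\qquad\langle2\rangle=aaaababab,$$

and extend $\langle\cdot\rangle$ to strings by concatenation. None of the three blocks is a prefix of another, so this coding is injective. Each block $\langle t\rangle$ contains $aab$ exactly once. Deleting that occurrence leaves $\langle t-1\rangle$, or the empty string if $t=0$.

For $\alpha,\beta\in\{0,1,2\}^*$, let $S(\alpha,\beta)$ be the sample with the positive examples

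$$w_1=abb\,\langle\alpha0\rangle,\qquad w_2=aababb\,\langle\beta1\rangle$$

and the negative example $aaab$. Expressions of depth $d$ for $\alpha$ and $\beta$ give expressions of depth $d$ for this sample, with size larger by a constant factor.

**Lemma 5** Suppose that $\sharp(\pi,x)\ge2$, $\pi[x/u]=w_1$ and $\pi[x/v]=w_2$, where $u,v\in\Sigma^+$. Then there is a $\theta\in\{0,1\}$ with the following property. For each occurrence of $x$, an occurrence of $aab$ starts in $w_2$ exactly $\theta$ positions before the corresponding copy of $v$, and deleting all these occurrences from $w_2$ gives $w_1$.

PROOF. Each of $w_1,w_2$ contains $bb$ only once, so neither $u$ nor $v$ contains $bb$. Give $a$ the weight $1$ and $b$ the weight $-2$. Every block has weight $0$, so $w_1$ and $w_2$ both have weight $-3$. Hence $u$ and $v$ have equal weight, and $u\ne v$ because $w_1\ne w_2$. Since $w_1$ and $w_2$ differ in their second letter, there are two cases.

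**Case 1.** $\pi$ begins with $x$. Then $u$ is $a$ or $ab$, of weight $1$ or $-1$. The string $v$ is a prefix of $aabab$, whose nonempty prefixes have weights $1,2,0,1,-1$. So $(u,v)$ is $(a,aaba)$ or $(ab,aabab)$. In both cases $v=aab\,u$, and we take $\theta=0$.

**Case 2.** $\pi$ begins with $ax$. Then $u=b$. The string $v$ is a prefix of $abab$, whose nonempty prefixes have weights $1,-1,0,-2$. So $v=abab$.

The pattern cannot begin with $axx$, because the sixth letter of $w_2$ is $b$. Every $b$ of $w_1$ other than the one at position 3 is preceded by $a$. Thus every $x$ in $\pi$ is preceded by the constant $a$. Since $av=aab\,au$, we take $\theta=1$. □

**Lemma 6** The following hold.

1. A pattern that generates $w_1$ and $w_2$ and has $\sharp(\pi,x)\le1$ has length at most 4 and generates $aaab$.
2. If a pattern with $\sharp(\pi,x)\ge2$ generates $w_1$ and $w_2$, then $\beta\to\alpha$.
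3. If $\beta\Rightarrow\alpha$, then a pattern of length $|w_1|$ is consistent with $S(\alpha,\beta)$.

In particular, if $S(\alpha,\beta)$ has a consistent pattern, then $\beta\to\alpha$.

PROOF. *The proof of (1).* The longest common prefix of $w_1$ and $w_2$ is $a$, and their longest common suffix is $ab$. So the pattern is $\gamma x\gamma'$, with $\gamma$ a prefix of $a$ and $\gamma'$ a suffix of $ab$. It generates $a\cdot a\cdot ab$.

*The proof of (2).* By Lemma 5, $w_1$ results from $w_2$ by deleting occurrences of $aab$. There is one such occurrence at the start of $w_2$, one inside each block, and no other. The first must be deleted, since $w_1$ begins with $ab$. Deleting any other one lowers the corresponding position of $\beta1$. By injectivity of the coding, $\beta1\to\alpha0$. The final 1 cannot be erased, so it yields the final 0, and $\beta\to\alpha$.

*The proof of (3).* Lowering the final 1 as well gives $\beta1\Rightarrow\alpha0$. Begin the pattern with $xbb$. Then write one piece for each position of $\beta1$ that is not erased. If its symbol $t$ is kept, the piece is $\langle t\rangle$. If it is lowered, the piece is $a^t\,x\,b(ab)^{t-1}$, which gives $\langle t-1\rangle$ for $x=a$ and $\langle t\rangle$ for $x=aaba$.

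Every piece begins with the constant $a$. Every erased position is followed by one that is not erased, and we replace the first letter of the latter's piece by $x$. This changes nothing for $x=a$, and it inserts $aab=\langle0\rangle$ for $x=aaba$.

The resulting pattern satisfies $\pi[x/a]=w_1$ and $\pi[x/aaba]=w_2$. Its length is $|w_1|\ge6$, so it does not generate $aaab$. □

The lower bound for depth 1 uses erasures to choose a shift, and then tests that shift against several periods.

**Lemma 7** From a formula $\varphi$ in 3-CNF one can compute in polynomial time expressions of depth 1 for strings $\alpha,\beta$ with the following property. If $\varphi$ is satisfiable, then $\beta\Rightarrow\alpha$, and if $\beta\to\alpha$, then $\varphi$ is satisfiable.

PROOF. In this proof positions are counted from 0. Let $\varphi$ have $n$ variables and $r\ge1$ clauses, and let $M$ be the product of the first $n$ primes. An integer $z$ makes a variable true if the corresponding prime divides $z$. Every assignment arises from some $0\le z<M$.

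Let $V_h\in\{1,2\}^M$ have a 2 at position $z$ exactly when $z$ satisfies the $h$-th clause. This depends only on $z$ modulo a product of at most three of the primes. So $V_h$ is a power of a string of polynomial length. Put

$$\beta=0^{2M}\,1^M\,V_1\cdots V_r\,1^M\,0^{2M},\qquad\alpha=0^{2M}\,1^M\,(2\,1^{M-1})^r\,0^{2M}.$$

Writing out the $r$ copies of $2\,1^{M-1}$ gives depth 1. Note that $V_h$ starts at position $(h+2)M$ of $\beta$, and the $h$-th 2 of $\alpha$ is at position $(h+2)M$.

Suppose $\beta\to\alpha$. Exactly $M$ symbols are erased, all in the two outer runs of zeros. Let $z$ of them be in the first run, so $0\le z\le M$. The $h$-th 2 of $\alpha$ comes from position $(h+2)M+z$ of $\beta$, which must hold a 2. For $h=r$ this excludes $z=M$. Hence every $V_h$ has a 2 at position $z$, and $z$ satisfies $\varphi$.

Conversely, let $0\le z<M$ satisfy $\varphi$. Erase $z$ pairwise nonadjacent zeros in the first run and $M-z$ such zeros in the last run. Between the runs, lower the first $z$ symbols and the last $M-z$ symbols, all of which are ones. Also lower every 2 except the one at position $z$ of each $V_h$. The result is $\alpha$. □

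For depth 2 we pass through a simple counter machine. A *periodic set* is a set $A\subseteq\mathbb Z$ with $A+m=A$, given by its characteristic string on $[0,m)$. Thus the period $m$ is in unary. An *instruction* $(c,A)$ consists of an integer $c$ in binary and a nonempty periodic set $A$. It adds $c$ and rounds up:

$$z\longmapsto\min\{z'\in A\mid z'\ge z+c\}.$$

A *program* $\Gamma$ is a sequence of instructions, executed in order, and $\Gamma^R$ is its $R$-fold repetition.

**Lemma 8** Let $F$ be a formula that is a complete binary tree of AND and OR gates with $D$ levels. Let each leaf be a test "$y\in B$" for a periodic set $B$, and put $K=2^D$. One can compute in polynomial time a program $\Gamma_F$ that maps $Ky$ to $K(y+F(y))$ for every integer $y$.

PROOF. Give the leaves level 1 and the root level $D$. For each subformula $G$ of level $h$ we construct $\Gamma_G$ such that

$$\Gamma_G(z)=z+2^hG(y)\quad\text{whenever }2^h\mid z\text{ and }Ky\le z<K(y+1).$$

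For a leaf "$y\in B$", let $A$ consist of all even integers and those odd $z'$ with $\lfloor z'/K\rfloor\notin B$. Use the instructions $(1,A)$ and $(-1,2\mathbb Z)$. If $y\notin B$, they take $z$ to $z+1$ and back to $z$. If $y\in B$, they take $z$ to $z+2$ and leave it there.

For a gate with inputs $G_1,G_2$, first run $\Gamma_{G_1}$ and then $\Gamma_{G_2}$. The second starts from $z$ or $z+2^{h-1}$, both of which satisfy its hypothesis. The counter is now $z+2^{h-1}(G_1(y)+G_2(y))$. Finish with $(0,2^h\mathbb Z)$ for an OR gate, and with $(-2^{h-1},2^h\mathbb Z)$ for an AND gate.

Since $K$ is twice the number of leaves, all periods are polynomially bounded. □

**Lemma 9** From a quantified Boolean formula $\Phi$ one can compute in polynomial time a program $\Gamma$ and positive integers $R,Y$ in binary such that $\Gamma^R(0)=Y$ if $\Phi$ is false, and $\Gamma^R(0)>Y$ if $\Phi$ is true.

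PROOF. Let $\Phi=Q_n\xi_n\cdots Q_1\xi_1\,\varphi$, with $n\ge1$ and $\varphi$ in CNF. An integer $0\le t<2^n$ assigns its $h$-th lowest binary digit to $\xi_h$. For $t$ divisible by $2^h$, let $\Phi(t,h)\in\{0,1\}$ be the value of $Q_h\xi_h\cdots Q_1\xi_1\,\varphi$ when $t$ assigns the remaining variables.

*Step 1: evaluating $\Phi$ by unit changes of a register.* Start with $f=0$, and run through the triples $(t,h,s)\in[0,2^n)^3$ in lexicographic order. At each triple do the following.

- If $h=s=0$ and $t$ satisfies $\varphi$, add 1 to $f$.
- If $1\le h\le n$, $2^h\mid t+1$ and $2^h\nmid f$, add 1 to $f$ when $Q_h=\exists$, and subtract 1 when $Q_h=\forall$.

Call the $2^n$ steps with given $t$ and $h$ *stage* $(t,h)$. We claim the following for $0\le h\le n$. Suppose that $2^h\mid t$, and that at the start of stage $(t,0)$ the register holds a multiple $f_0$ of $2^h$. Then at the end of stage $(t+2^h-1,h)$ it holds $f_0+2^h\Phi(t,h)$, and in between it stays in $[f_0,f_0+2^h]$.

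For $h=0$ this is the first rule. For $h\ge1$, apply the claim for $h-1$ to $t$ and then to $t'=t+2^{h-1}$. The intervening stages $(t'-1,h')$ with $h'\ge h$ do nothing, because $2^{h'}\nmid t'$. So stage $(t+2^h-1,h)$ starts with

$$f=f_0+2^{h-1}\bigl(\Phi(t,h-1)+\Phi(t',h-1)\bigr).$$

If the two values are equal, this stage does nothing. Otherwise it moves $f$ in $2^{h-1}$ steps to $f_0+2^h$ for $Q_h=\exists$, or to $f_0$ for $Q_h=\forall$, and then leaves it there. This proves the claim. Stages with $h>n$ do nothing. Hence $0\le f\le2^n$ throughout, and the final value is $2^n\Phi(0,n)$.

*Step 2: a single counter.* Store the triple and the register in the integer

$$y=2^{n+1}(2^{2n}t+2^nh+s)+f<2^{4n+1}.$$

Let $F^+(y)$ and $F^-(y)$ be the conditions for adding and for subtracting 1. One step, together with the passage to the next triple, is performed by the three assignments

$$y:=y+F^+(y),\qquad y:=y+\neg F^-(y),\qquad y:=y+2^{n+1}-1.\tag{2}$$

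Indeed, the first assignment does not change the triple, and the triple determines the only direction in which $f$ can move. So the first assignment does not change the value of $F^-$. After $R=2^{3n}$ repetitions of (2), starting from $y=0$, we have $y=2^{n+1}R+2^n\Phi(0,n)$.

*Step 3: reading the counter through its residues.* As functions of the binary digits of $y$, both $F^+$ and $F^-$ have circuits of fan-in two and depth $O(\log|\Phi|)$. To see this, take a disjunction over the values $0\le h\le n$. The divisibility conditions then say that the $h$ lowest digits of $t$ are all 1, and that one of the $h$ lowest digits of $f$ is 1.

Let $p_1,\dots,p_r$ be the first $r=4n+1$ primes, and let $\Pi>2^{4n+1}$ be their product. Let $e_\ell(y)\in[0,\Pi)$ be congruent to $y$ modulo $p_\ell$ and to 0 modulo the other primes. Each binary digit of $e_\ell(y)$ is a test "$y\in B$" of period $p_\ell$.

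For $0\le y<\Pi$ we have $y=\sum_\ell e_\ell(y)-\lambda\Pi$, where $\lambda$ is the unique integer in $[0,r)$ that puts the result in $[0,\Pi)$. Iterated addition, subtraction and comparison have circuits of logarithmic depth and fan-in two, constructible in polynomial time (see [3]). Trying all $\lambda$ in parallel, we obtain the digits of $y$ from these tests in depth $O(\log n)$.

Combine the circuits, unfold them into formulas, and push negations to the leaves, where they complement the periodic sets. By duplicating subformulas, make the formulas for $F^+$ and $\neg F^-$ complete trees with the same number $D=O(\log|\Phi|)$ of levels. Put $K=2^D$, and let $\Gamma$ be $\Gamma_{F^+}$ followed by $\Gamma_{\neg F^-}$ and the instruction $(K(2^{n+1}-1),\mathbb Z)$. By Lemma 8, $\Gamma$ performs (2) on the value $Ky$. Take $Y=2^{n+1}KR$. □

**Lemma 10** Given a program $\Gamma$ and positive integers $R,Y$ in binary with $\Gamma^R(0)\ge Y$, one can compute in polynomial time expressions of depth 2 for strings $\alpha,\beta\in\{0,1\}^*$ with the following property. If $\Gamma^R(0)=Y$, then $\beta\Rightarrow\alpha$, and if $\beta\to\alpha$, then $\Gamma^R(0)=Y$.

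PROOF. Let $\Gamma=(c_1,A_1),\dots,(c_s,A_s)$, where $A_\ell$ has period $m_\ell$. Extend the indices periodically up to $L=sR$. Let $z_0=0$, and let $z_\nu$ be the counter after $\nu$ instructions, so that $z_L=\Gamma^R(0)$.

Choose a common multiple $M$ of the periods, with polynomially many digits, such that $M>L\cdot\max_\ell(|c_\ell|+m_\ell)$. Then all the numbers $z_\nu$ and $z_{\nu-1}+c_\nu$ lie in $(-M,M)$, and $Y<M$.

Let $V_\ell$ be the characteristic string of $A_\ell$ on $[-M,M)$. It is a power of the given string of length $m_\ell$. Put $d_\nu=4M+c_\nu$ for $\nu\le L$ and $d_{L+1}=M-Y$, and define

$$\beta=0^{M-1}\bigl(0^{2M}V_1\cdots0^{2M}V_s\bigr)^R\,1,$$

$$\alpha=\bigl(0^{d_1-1}1\cdots0^{d_s-1}1\bigr)^R\,0^{d_{L+1}-1}1.$$

Both expressions have depth 2. Counting positions from 1, we have $|\beta|=4ML+M$. For $1\le\nu\le L$ and $-M\le z<M$, position $4M\nu+z$ of $\beta$ holds a 1 exactly when $z\in A_\nu$.

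Put $g_\nu=4M\nu+z_\nu$. Since $g_{\nu-1}+d_\nu=4M\nu+(z_{\nu-1}+c_\nu)$, the number $g_\nu$ is the first position at or after $g_{\nu-1}+d_\nu$ that holds a 1.

Suppose $\beta\to\alpha$. The ones of $\alpha$ come from ones of $\beta$, at positions $e_1<\dots<e_{L+1}$. With $e_0=0$, we have $e_\nu\ge e_{\nu-1}+d_\nu$ for all $\nu$. By induction, $e_\nu\ge g_\nu$ for $\nu\le L$. Hence

$$4ML+M\ge e_{L+1}\ge4ML+z_L+M-Y.$$

This gives $z_L\le Y$, and so $z_L=Y$.

Conversely, suppose $z_L=Y$. Cut $\beta$ after the positions $g_1,\dots,g_L$. For $\nu\le L$, the $\nu$-th segment ends in 1 and has length $d_\nu+\delta_\nu$, where $0\le\delta_\nu<m_\nu\le M$. It contains the run $0^{2M}$ that precedes $V_\nu$. Erase $\delta_\nu$ pairwise nonadjacent zeros of this run, and lower every 1 of the segment except the last. This leaves $0^{d_\nu-1}1$.

The final segment ends in 1 and has length $M-z_L=d_{L+1}$, so it suffices to lower its other ones. Thus $\beta\Rightarrow\alpha$. □

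We can now prove the results stated in the introduction.

**Theorem 1** Let $\Sigma$ contain two distinct letters $a,b$. Then $\mathrm{Con}_1$ is NP-complete. The problems $\mathrm{Con}_d$ for every $d\ge2$, and $\mathrm{Con}_{\mathrm{SLP}}$, are PSPACE-complete. The lower bounds hold for samples with $\|S_1\|=2$ and $S_0=\{aaab\}$.

PROOF. The upper bounds are Lemmas 3 and 4. For $\alpha,\beta$ from Lemma 7, Lemma 6 shows that $S(\alpha,\beta)$ has a consistent pattern exactly when $\varphi$ is satisfiable. For $\alpha,\beta$ from Lemmas 9 and 10, it has one exactly when $\Phi$ is false. Deciding the truth of $\Phi$ is PSPACE-complete [16], and PSPACE is closed under complement. □

The same instances give a lower bound for Angluin's problem of finding a longest common pattern, which has no negative examples.

**Corollary 1** Let $\|\Sigma\|\ge2$. Given two strings $w_1,w_2$, consider the task of distinguishing the following cases:

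- some one-variable pattern of length $|w_1|>4$ generates both strings;
- every one-variable pattern that generates both has length at most 4.

This task is NP-hard for expressions of depth 1 and PSPACE-hard for expressions of depth 2.

PROOF. In the proof of Theorem 1, the yes-instances fall under the first case by Lemma 6(3). The no-instances fall under the second by Lemma 6(1) and (2). □

Finally, we show without any complexity assumption that Lemma 3 fails at depth 2, even if the pattern may be given by an arbitrary SLP.

**Theorem 2** Let $\|\Sigma\|\ge2$. For every $n\ge1$ there is a sample of three examples, of depth 2 and size $O(n)$, that has a consistent pattern, but such that every SLP for a consistent pattern has at least $2^n-1$ nonterminals.

PROOF. Let $\kappa=2^n$, and take $S(\alpha,\beta)$ with

$$\alpha=(1^{\kappa-1}0)^\kappa\,1^{\kappa-1},\qquad\beta=(1^\kappa2)^{\kappa-1}\,1^\kappa.$$

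Both strings have length $\kappa^2+\kappa-1$. The zeros of $\alpha$ are at the multiples of $\kappa$, and the twos of $\beta$ are at the multiples of $\kappa+1$. No position in this range is a multiple of both. So $\beta\Rightarrow\alpha$, and a consistent pattern exists.

Let $\pi$ be any consistent pattern. By Lemma 6(1) it contains $x$ at least twice, so Lemma 5 applies. The deletions given there lower $\beta$ to $\alpha$, as in the proof of Lemma 6(2). Nothing is erased, since the lengths are equal. So the lowered positions of $\beta$ are exactly those where $\alpha$ and $\beta$ differ.

For $1\le\ell<\kappa$, the positions $\ell\kappa$ and $\ell\kappa+\ell$ are consecutive lowered positions. The corresponding occurrences of $aab$ in $w_2$ start $6\ell+1$ letters apart. By Lemma 5, two consecutive occurrences of $x$ in $\pi$ are therefore separated by exactly $6\ell+1-|v|$ constants. This gives $\kappa-1$ different gaps.

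In the derivation tree of an SLP for $\pi$, consider the lowest common ancestor of two consecutive occurrences of $x$. If its rule is $X\to YZ$, they are the last $x$ derived from $Y$ and the first $x$ derived from $Z$. Their gap is thus determined by $X$. Hence the SLP has at least $\kappa-1$ nonterminals. □
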